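# Robust Minimum Cost Flows Under Consistent Flow Constraints: Sharp Thresholds in Treewidth and Number of Scenarios

Claude

*Autonomous unpublished manuscript*

**Abstract.** The robust minimum cost flow problem under consistent flow constraints (RobMCF≡) asks for one integral flow per demand scenario. The flows must agree on a given set of fixed arcs, and their largest cost is minimized. Büsing, Koster and Schmitz proved that the problem is strongly NP-hard on acyclic digraphs. On series-parallel digraphs, they proved weak NP-hardness and gave a pseudo-polynomial algorithm for a constant number of scenarios.

We strengthen these results to a dichotomy. For two scenarios and treewidth at most two, the polytope of fractional robust flows is integral. This leads to a polynomial feasibility test, an exact algorithm that is pseudo-polynomial in the arc costs only, and a fully polynomial time approximation scheme. Unless P = NP, none of these survives an increase of either parameter. Feasibility is NP-complete for three scenarios on series-parallel digraphs, and for two scenarios with a unique source and sink on planar acyclic digraphs of treewidth three. It becomes strongly NP-complete when the number of scenarios or the treewidth, respectively, is unbounded. Finally, for $k\ge3$ scenarios and total supply $B$, we decide feasibility on series-parallel digraphs in time $B^k$ up to polynomial factors. The exponent $k$ is optimal under the Strong Exponential Time Hypothesis.

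## 1. Introduction

This paper studies the *robust minimum cost flow problem under consistent flow constraints* (RobMCF≡) of Büsing, Koster and Schmitz (2020). The problem models a company that must sign transport contracts before its demand is known. Contracted connections are *fixed arcs*, which carry the same flow in every demand scenario. The flow on all other arcs may adapt to the scenario. All flows are integral, and the worst-case cost is to be minimized.

Büsing et al. show that feasibility is strongly NP-complete on acyclic digraphs, already for two scenarios with a unique source and a unique sink (their Theorem 2). On series-parallel (SP) digraphs, they show that minimizing the cost is weakly NP-hard for two scenarios (Theorem 3). For $k$ scenarios, they give a dynamic program with runtime $O(|A|(U+1)^{2k}(C+1)^{2k})$, where $U$ is the capacity leaving the origin and $C$ is the cost of saturating all arcs (Theorem 4). These results do not settle whether feasibility is hard on SP digraphs, whether the optimum can be approximated, or whether the dependence on $U$ and $k$ is necessary. Digraphs of bounded treewidth are left for future work.

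Our contribution is to answer these questions.

- **Two scenarios, treewidth two.** The flow polytope is integral (Theorem 1). The problem is solvable in time polynomial in the input length and the largest arc cost, with capacities and balances in binary (Theorem 5). It also has a fully polynomial time approximation scheme, or FPTAS (Theorem 6). This covers all SP digraphs, and it allows directed cycles and arbitrary sources and sinks.
- **Acyclic digraphs.** With two scenarios, a unique source and a unique sink, feasibility is strongly NP-complete even on *planar* acyclic digraphs. It is NP-complete on those of *treewidth three* (Theorem 2).
- **More scenarios.** On SP digraphs, feasibility is NP-complete for three scenarios and *strongly* NP-complete if $k$ is part of the input (Theorem 3). For fixed $k\ge3$, the best exponent of the total supply in a feasibility test is exactly $k$, assuming the Strong Exponential Time Hypothesis, SETH (Theorem 4).

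Section 2 reviews related work. Section 3 fixes the notation and proves the structural results. Section 4 treats acyclic digraphs, Section 5 treats SP digraphs and treewidth two, and Section 6 concludes.

## 2. Related Work

We first discuss equal flow requirements, and then the work from which we borrow techniques.

Sahni (1974) proves NP-hardness of integral flows with equality constraints between arcs, and Meyers and Schulz (2009) prove inapproximability. The work closest to ours is that of Büsing et al. (2020), whose results we cite by their numbers in the preprint, and its uncapacitated sequel (Büsing et al., 2024). The sequel again obtains strong NP-hardness on acyclic digraphs and weak NP-hardness on SP digraphs. It gives polynomial algorithms for pearl digraphs and for special positions of the sources and sinks. We know of no earlier approximation scheme for the problem, and of no hardness result for feasibility on planar digraphs or for bounded treewidth.

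In multicommodity flows, the flows share capacities instead of agreeing on arcs. Majthoub Almoghrabi et al. (2024) prove an integrality theorem for the total arc flows of such multiflows in SP digraphs. Bodlaender et al. (2023) show that integer two-commodity flow with binary capacities is NP-complete for constant pathwidth. From them we take the idea of building an all-or-nothing arc by repeated doubling, although our constraints need different gadgets. We remove crossings from all-or-nothing flows as Didimo et al. (2019) and Jansen et al. (2023) do. Our SETH bound rests on a theorem of Abboud et al. (2019), and it splits numbers into digits as in Jansen and Rohwedder (2019).

Our integrality proof uses matrix rounding in the manner of Baranyai (1975). The proximity argument for the exact algorithm follows Cook et al. (1986) and Eisenbrand and Weismantel (2020). Aprile et al. (2025) use related arguments for totally unimodular systems with additional rows. Separating cheap from expensive items in an FPTAS goes back to Ibarra and Kim (1975).

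## 3. Robust Minimum Cost Flow Problem under Consistent Flow Constraints

### 3.1. Definition & Notation

Let $G=(V,A)$ be a digraph with $m$ arcs, each of which is *fixed* or *free*. Parallel arcs are allowed. Instances have no loops or isolated vertices. Planarity and treewidth refer to the underlying simple undirected graph.

We are given capacities $u:A\to\mathbb Z_{\ge0}$, costs $c:A\to\mathbb Z_{\ge0}$, and balances $\mathbf b=(b^1,\dots,b^k):V\to\mathbb Z^k$ that sum to zero. The coordinates $\lambda\in[k]=\{1,\dots,k\}$ are the *scenarios*. For $\mathbf f=(f^1,\dots,f^k):A\to\mathbb R^k$, let $\partial\mathbf f(v)$ be the outflow minus the inflow at $v$. Define

$$P=\{\mathbf f:\ \partial\mathbf f=\mathbf b,\ \ 0\le f^\lambda\le u\text{ for all }\lambda,\ \ f^1(a)=\dots=f^k(a)\text{ for all fixed }a\}.$$

The integral points of $P$ are the *robust flows*. The common value on a fixed arc $a$ is its *load* $\ell(a)$. We write $c(f^\lambda)=\sum_a c(a)f^\lambda(a)$ and $c(\mathbf f)=\max_\lambda c(f^\lambda)$.

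**Definition 1** (RobMCF≡). Given $\mathcal I=(G,u,c,\mathbf b)$, find a robust flow $\mathbf f$ that minimizes $c(\mathbf f)$. The minimum is denoted by OPT. The *feasibility problem* asks whether a robust flow exists.

The feasibility problem clearly lies in NP. A vertex is the *unique source* (*unique sink*) if in every scenario it is the only vertex of positive (negative) balance. We write $|\mathcal I|$ for the binary encoding length and $B=\max_\lambda\sum_v\max\{b^\lambda(v),0\}$ for the *total supply*. The unit vectors are $e_i$, and $\mathbf 1$ is the all-ones vector.

Replacing an arc $a$ by $u(a)$ parallel unit arcs of the same type preserves feasibility. We call this *splitting* the arc.

### 3.2. Structural Results

Büsing et al. observe that the minimum of $c(\mathbf f)$ over $P$ can be smaller than OPT. As the objective is not linear, $P$ may nevertheless be integral. We prove that it is for two scenarios and treewidth two, by rounding both flows and their difference at the same time.

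Call $p\in\mathbb Z^2$ a *rounding* of $s\in\mathbb R^2$ if $p_1$, $p_2$ and $p_1-p_2$ are obtained from $s_1$, $s_2$ and $s_1-s_2$, respectively, by taking the floor or the ceiling. This relation is preserved by integral translations, by negation, and by exchanging the coordinates.

**Lemma 1.** *For every $s\in\mathbb R^2$, exactly one probability distribution $\mu_s$ on the roundings of $s$ has mean $s$.*

*Proof.* We may assume $0\le s_2\le s_1<1$. Every rounding is then one of $(0,0)$, $(1,0)$, $(1,1)$. These points are affinely independent, which gives uniqueness. The probabilities $1-s_1$, $s_1-s_2$, $s_2$ give mean $s$, and each point with positive probability is a rounding. ∎

**Lemma 2.** *For all $s,s'\in\mathbb R^2$, there is a random pair $(p,p')$ with $p\sim\mu_s$, $p'\sim\mu_{s'}$ and $p+p'\sim\mu_{s+s'}$.*

*Proof.* Put $\rho(s)=(s_1,-s_2,s_2-s_1)$. The $3\times3$ matrix $X$ with rows $\rho(s)$, $\rho(s')$, $-\rho(s+s')$ has zero row and column sums. Consider all matrices with zero row and column sums that lie entrywise between $\lfloor X\rfloor$ and $\lceil X\rceil$. They form an integral polytope, since incidence matrices of bipartite graphs are totally unimodular. So $X$ is the mean of a random integral matrix in this polytope.

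The rows of that matrix have the form $\rho(p)$, $\rho(p')$, $-\rho(p+p')$. By the entrywise bounds, $p$, $p'$ and $p+p'$ are roundings of their means $s$, $s'$ and $s+s'$. Lemma 1 identifies their distributions. ∎

**Theorem 1.** *Let $G$ have treewidth at most two, and let $\mathbf x:A\to\mathbb R^2$ be such that $\partial\mathbf x$ is integral. There is a random $\mathbf f:A\to\mathbb Z^2$ with $\partial\mathbf f=\partial\mathbf x$ and $\mathbf f(a)\sim\mu_{\mathbf x(a)}$ for every arc $a$. In particular, $P$ is integral for $k=2$.*

*Proof.* We use induction on the number of arcs, the case of no arcs being trivial. The claim is unaffected by reversing an arc and negating its vector.

Suppose first that two arcs have the same ends. We may assume that they are parallel, with vectors $s$ and $s'$. Merge them into one arc with vector $s+s'$ and apply induction. The merged arc receives a value with distribution $\mu_{s+s'}$. Split this value according to the pair of Lemma 2, conditioned on its sum. Both arcs then have the required distributions.

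Otherwise, since the treewidth is at most two, some vertex $v$ is incident with exactly one or two arcs. If there is one arc, its vector is integral. Keep that vector, delete the arc, and apply induction.

If there are two arcs, we may assume that they are $(v',v)$ and $(v,v'')$. Their vectors are $s$ and $s+z$, where $z=\partial\mathbf x(v)\in\mathbb Z^2$. Replace them by an arc $(v',v'')$ with vector $s$. The treewidth does not grow, and all net outflows remain integral. If induction assigns $p$ to the new arc, assign $p$ and $p+z$ to the old arcs. This restores the net outflows, and $p+z\sim\mu_{s+z}$.

Finally, roundings respect integral bounds and preserve equality of the two coordinates. Hence every $\mathbf x\in P$ is a convex combination of robust flows. ∎

The graphs of treewidth at most two are those without a $K_4$ minor, and integrality already fails on $K_4$.

**Example 1.** Take fixed arcs $(1,2),(3,4)$ and free arcs $(1,3),(2,3),(2,4),(4,1)$, with $u\equiv1$ and $\mathbf b\equiv0$. Impose $f^1(1,3)=f^1(2,4)=f^2(2,3)=0$. The first scenario forces both fixed arcs to have the same load $t$, and the second gives $f^2(4,1)=2t$. Imposing also $f^2(4,1)=1$ yields a vertex of $P$ with $t=1/2$.

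Our algorithms use the following consequence of Theorem 1.

**Lemma 3.** *Let $k=2$, let $G$ have treewidth at most two, and let $\mathbf x,\mathbf y\in P$. Then $\mathbf y-\mathbf x=\sum_{i=1}^r\alpha_i\mathbf g_i$ with $r\le2m$, $\alpha_i>0$ and nonzero $\mathbf g_i:A\to\{0,\pm1\}^2$, such that:*

1. *every nonzero entry of $\mathbf g_i$ has the sign of the corresponding entry of $\mathbf y-\mathbf x$;*
2. *if $\mathbf h=\sum_i\beta_i\mathbf g_i$ with $0\le\beta_i\le\alpha_i$, then $\mathbf x+\mathbf h\in P$ and $\mathbf y-\mathbf h\in P$.*

*Proof.* Assume $\mathbf x\ne\mathbf y$, and apply Theorem 1 to $(\mathbf y-\mathbf x)/\|\mathbf y-\mathbf x\|_\infty$. Every outcome $\mathbf g$ has entries in $\{0,\pm1\}$ and satisfies property 1. It also has $\partial\mathbf g=0$ and equal coordinates on fixed arcs. The vector $\mathbf y-\mathbf x$ lies in the cone of the outcomes, and by Carathéodory's theorem at most $2m$ nonzero outcomes suffice. Property 2 follows because every entry of $\mathbf x+\mathbf h$ and of $\mathbf y-\mathbf h$ lies between the corresponding entries of $\mathbf x$ and $\mathbf y$. ∎

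We close this section with a standard extension of the dynamic program of Büsing et al. to bounded treewidth. Its runtime depends only on the width of the range that is searched on each arc.

**Lemma 4.** *Fix $k$ and $\tau$, and let $G$ have treewidth at most $\tau$. For each arc $a$, let a list $L_a\subseteq\mathbb Z^k$ and weights $\omega_a:L_a\to\mathbb Z^k$ be given, such that $L_a$ and $\omega_a(L_a)$ have $\ell_\infty$-diameter at most $W$. In time polynomial in $W$ and the input length, we can compute all values $\sum_a\omega_a(\mathbf f(a))$ attained by robust flows with $\mathbf f(a)\in L_a$ for all $a$, together with one such flow for each value.*

*Proof.* Delete from the lists all vectors that violate a capacity or consistency constraint. Compute a rooted binary tree decomposition of width at most $\tau$ (Bodlaender, 1996). By adding copies of bags, we can assign each arc to its own leaf, whose bag contains both ends of the arc.

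For a tree node $t$, let $A_t$ be the set of arcs assigned in its subtree. A *boundary vertex* is incident with both $A_t$ and $A\setminus A_t$. It lies in the bag of $t$, so there are at most $\tau+1$ of them. Consider all choices of list vectors on $A_t$ that satisfy the balances at the other vertices incident with $A_t$. The *state* of a choice consists of its net outflows at the boundary vertices and its total weight. There are at most $(mW+1)^{k(\tau+2)}$ states, and we store one choice per state.

Choices with the same state are interchangeable. The table of a node is therefore obtained by combining all pairs of entries of its children and checking the vertices that leave the boundary. The root table is the required output. ∎

**Corollary 1.** *For a fixed number of scenarios and fixed treewidth, the RobMCF≡ problem is solvable in pseudo-polynomial time.*

*Proof.* Take $L_a=\{0,\dots,u(a)\}^k$ and $\omega_a(p)=c(a)p$. ∎

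## 4. Complexity for Planar Acyclic Digraphs

Throughout this section, $k=2$. Our reductions start from two NP-complete problems (Garey and Johnson, 1979).

**Definition 2** (Subset Sum). Given positive integers $s_1,\dots,s_n\le T$, decide whether some of them sum to $T$.

**Definition 3** (Exact Cover by 3-Sets). Given three-element sets $S_1,\dots,S_n$ with union $[p]$, decide whether some of them partition $[p]$.

A *two-terminal digraph* $H$ is an acyclic digraph with an origin $o$ and a target $q$ in which every arc lies on an $(o,q)$-path. Let $H^+$ be its underlying graph together with the edge $oq$. A robust flow *of value* $\mathbf d=(d^1,d^2)$ is one for the balances $\mathbf d$ at $o$, $-\mathbf d$ at $q$, and zero elsewhere.

The next lemma constructs a network that acts as an all-or-nothing arc whenever $d^2-d^1$ is as large as possible.

**Lemma 5.** *For integers $1\le s\le M$, we can construct in polynomial time a two-terminal network $H=H(s,M)$ with $O(1+\log s)$ arcs and capacities at most $M+1$ such that:*

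1. *$H^+$ is planar and has treewidth at most three;*
2. *the value of every robust flow satisfies $d^2-d^1\le M$;*
3. *a robust flow of value $(y,y+M)$ exists if and only if $y\in\{0,s\}$.*

*Proof.* For $s=1$, take a fixed arc of capacity 1 in parallel with a free arc of capacity $M$.

For $s\ge2$, put $s'=\lceil s/2\rceil$ and $\theta=2s'-s\in\{0,1\}$. Take the vertices

$$o,\ v_1,\ v_2,\ v_3,\ v_4,\ w_4,\ w_3,\ w_2,\ w_1,\ q.$$

Insert $H'=H(s',M)$ with origin $v_4$ and target $w_4$, and add the arcs in the following table. The last column is used at the end of the proof.

| Arcs | Type | Capacity | Flow |
|---|---|---|---|
| $(o,v_2)$, $(w_2,q)$ | fixed | $M$ | $(z,z)$ |
| $(v_1,w_3)$ | fixed | $s'-\theta$ | $(z,z)$ |
| $(v_3,v_4)$, $(w_4,w_1)$ | fixed | $M$ | $(x,x)$ |
| $(v_2,v_4)$, $(w_4,w_2)$ | free | $M$ | $(0,M)$ |
| $(v_1,v_2)$, $(w_2,w_1)$ | free | $M$ | $(0,M-z)$ |
| $(v_2,v_3)$, $(w_3,w_2)$ | free | $M$ | $(z,0)$ |
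| $(o,v_1)$ | free | $M$ | $(z,M)$ |
| $(o,v_3)$ | free | $M$ | $(x-z,x)$ |
| $(w_3,q)$ | free | $M$ | $(0,z)$ |
| $(w_1,q)$ | free | $M+\theta$ | $(x,M+x-z)$ |

The displayed vertex order is topological. Only $o$ lacks an incoming arc and only $q$ lacks an outgoing arc, so $H$ is two-terminal. Each level of the recursion adds 15 arcs.

*Property 1.* Let $F$ be the graph $H^+$ with $H'$ replaced by the edge $v_4w_4$. Place $o$ at $(0,0)$, $v_4$ at $(2,1)$, $w_4$ at $(3,1)$ and $q$ at $(5,0)$. For $i\in[3]$, place $v_i$ at $(1,i-2)$ and $w_i$ at $(4,2-i)$. Straight segments give a plane drawing of $F-oq$, and $oq$ can be added in the outer face. The bags

$$\{o,v_2,v_3,v_4\},\ \{o,v_2,v_4,w_4\},\ \{o,v_1,v_2,w_4\},\ \{o,v_1,w_3,w_4\},$$
$$\{o,q,w_3,w_4\},\ \{q,w_2,w_3,w_4\},\ \{q,w_1,w_2,w_4\}$$

form a path decomposition of $F$. The graph $H^+$ is a subgraph of the graph obtained by gluing $F$ and $(H')^+$ along $v_4w_4$. Gluing along an edge preserves planarity and treewidth at most three.

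*Property 2.* Consider a robust flow, and put $x=\ell(v_3,v_4)$ and $z=\ell(v_1,w_3)$. The cut around $\{o,v_1,v_2,v_3\}$ gives

$$d^\lambda=x+z+f^\lambda(v_2,v_4).$$

Hence $d^2-d^1\le M$.

*Property 3.* Suppose that the value is $(y,y+M)$. Then $\mathbf f(v_2,v_4)=(0,M)$ and $y=x+z$. The flow through $H'$ has value $(x,x+M)$, so $x\in\{0,s'\}$ by induction. Conservation at $w_4$ forces $\mathbf f(w_4,w_2)=(0,M)$ and $\ell(w_4,w_1)=x$.

Now use, in this order, conservation at $v_3$ and $v_2$ in the first scenario, conservation at $v_2$ and $v_1$ in the second, and the capacity of $(o,v_1)$. This gives

$$x\ \ge\ f^1(v_2,v_3)\ \ge\ \ell(o,v_2)\ \ge\ M-f^2(v_1,v_2)\ \ge\ z.$$

The same steps at $w_3,w_2,w_1$, with the capacity of $(w_1,q)$, give

$$z\ \ge\ f^1(w_3,w_2)\ \ge\ \ell(w_2,q)\ \ge\ M-f^2(w_2,w_1)\ \ge\ x-\theta.$$

Since $0\le z\le s'-\theta$, the pair $(x,z)$ is $(0,0)$ or $(s',s'-\theta)$. Thus $y\in\{0,s\}$.

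Conversely, take either of these pairs and a robust flow of value $(x,x+M)$ in $H'$. The last column of the table extends it to a robust flow of value $(x+z,x+z+M)$ in $H$. ∎

Let $G_0$ be a two-terminal digraph with positive integral arc *sizes* $s_a$. An *all-or-nothing flow* is an $(o,q)$-flow that sends $0$ or $s_a$ units along each arc $a$.

**Lemma 6.** *Let $T\ge1$ and $\kappa=\sum_a s_a$. We can compute in polynomial time integers $M_a$ with $s_a\le M_a\le\kappa$ and the following property. The network obtained by replacing each arc $a$ with $H(s_a,M_a)$ has a robust flow of value $(T,T+\kappa)$ if and only if $G_0$ has an all-or-nothing flow of value $T$.*

*Proof.* For every arc $a$, send $s_a$ units along some $(o,q)$-path through $a$. Let $(M_a)$ be the resulting flow, which has value $\kappa$.

Given an all-or-nothing flow $(y_a)$ of value $T$, use a robust flow of value $(y_a,y_a+M_a)$ in each network $H(s_a,M_a)$.

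Conversely, a robust flow of value $(T,T+\kappa)$ induces a value $(d_a^1,d_a^2)$ in each of these networks. The numbers $M_a-(d_a^2-d_a^1)$ form a circulation in $G_0$, which is nonnegative by Lemma 5. As $G_0$ is acyclic, the circulation vanishes. Lemma 5 now gives $d_a^1\in\{0,s_a\}$ for all $a$. ∎

**Theorem 2.** *For two scenarios with a unique source and a unique sink, the feasibility problem is*

1. *strongly NP-complete on planar acyclic digraphs, even with unit capacities;*
2. *NP-complete on planar acyclic digraphs of treewidth at most three.*

*Proof.* By Lemma 5, the replacement in Lemma 6 preserves acyclicity, planarity, and treewidth at most three. For the second statement, reduce from Subset Sum by letting $G_0$ consist of $n$ parallel arcs of sizes $s_1,\dots,s_n$.

For the first statement, reduce from Exact Cover by 3-Sets. Create a vertex for each set and each element. Add arcs $(o,S_i)$ of size $\sum_{j\in S_i}j$, arcs $(S_i,j)$ of size $j$ for $j\in S_i$, and arcs $(j,q)$ of size $j$. Put $T=\sum_{j\in[p]}j$.

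An all-or-nothing flow uses all or none of the arcs leaving $S_i$. It has value $T$ exactly if it uses one arc entering each element. Such flows therefore correspond to exact covers.

Draw the sets on one vertical line and the elements on a second, with $o$ on the left and $q$ on the right. The arcs $(S_i,j)$ start in the order of the sets. Bring them into the order of the elements by bubble sort, drawing each exchange as a crossing. There are $O(n^2)$ crossings, and each involves two different sizes $j\ne j'$.

Turn every crossing into a vertex, and let the pieces of each arc keep its size. Since $0,j,j',j+j'$ are distinct, conservation forces consecutive pieces of an arc to carry the same flow. We obtain an equivalent planar two-terminal digraph with polynomially bounded sizes. Apply Lemma 6 and split all arcs. ∎

By Corollary 1, the second statement cannot hold in the strong sense unless P = NP. The first statement settles the pseudo-polynomial complexity on all minor-closed classes.

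**Corollary 2.** *Fix $k\ge2$ and a minor-closed class of underlying graphs. The RobMCF≡ problem is strongly NP-hard if the class contains all planar graphs, and solvable in pseudo-polynomial time otherwise.*

*Proof.* Hardness follows from Theorem 2 by repeating a scenario. A minor-closed class that omits a planar graph has bounded treewidth (Robertson and Seymour, 1986), so Corollary 1 applies. ∎

## 5. RobMCF≡ Problem on Series-Parallel Digraphs

Section 5.1 proves hardness for three or more scenarios. Section 5.2 gives the algorithms for two scenarios.

**Definition 4.** *SP digraphs* are the two-terminal digraphs built from single arcs by two operations. The *series composition* identifies the target of one digraph with the origin of another. The *parallel composition* identifies their origins and identifies their targets.

SP digraphs have treewidth at most two, and a sequence of compositions can be found in linear time (Valdes et al., 1982).

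### 5.1. Networks with Three or More Scenarios

It is convenient to describe instances by sets of integer vectors. An *atom* is a nonempty set of one of two kinds, with integral bounds $l$ and $h$:

- a *box* $[l,h]=\{p\in\mathbb Z^k:l\le p\le h\}$;
- a *diagonal* $\{t\mathbf 1:t\in\mathbb Z,\ l\le t\le h\}$.

A *term* is an atom or an expression $(E_1+\dots+E_r)\cap X$, where the $E_i$ are terms, $X$ is an atom, and $+$ is the Minkowski sum. We identify a term with the set that it denotes.

**Lemma 7.** *Let $k\ge2$ and $M\ge1$. Let $E$ be a term with $\nu$ occurrences of atoms, and let $z\in\mathbb Z^k$. Suppose that $z$ and all atoms lie in $[-M,M]^k$. In polynomial time, we can construct an instance on an SP digraph that is feasible if and only if $z\in E$. Its origin is the unique source, and its capacities and total supply are $O(\nu^2M)$.*

*Proof.* We first build a digraph whose arcs are labeled with atoms. An atom becomes a single arc. For $(E_1+\dots+E_r)\cap X$, compose the digraphs of the $E_i$ in parallel and append an arc labeled $X$. By induction, $z\in E$ holds exactly if we can choose a vector $\mathbf p(a)$ from the label of each arc such that $\partial\mathbf p$ is $z$ at $o$, $-z$ at $q$, and zero elsewhere.

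Next, we replace the labels by capacities.

- A diagonal with bounds $l,h$ becomes a fixed arc of capacity $h-l$ that carries $\mathbf p(a)-l\mathbf 1$.
- A box $[l,h]$ becomes two consecutive free arcs of capacity $2M$ that carry $\mathbf p(a)-l$ and $\mathbf p(a)-h+2M\mathbf 1$. Since $h-l\le2M\mathbf 1$, their capacity constraints together are equivalent to $l\le\mathbf p(a)\le h$.

Each new arc thus carries its old vector plus a constant offset $\boldsymbol\sigma$, with $\|\boldsymbol\sigma\|_\infty\le3M$. Define the balances as $\partial\boldsymbol\sigma$, adding $z$ at $o$ and $-z$ at $q$. Robust flows then correspond bijectively to the choices $\mathbf p$. There are at most $2\nu$ arcs, so all balances have absolute value at most $K=7\nu M$.

To obtain a unique source, add for every vertex $v\ne o$ two new paths $ov'v$ and $ov''v$. Their first arcs are fixed, their second arcs are free, and all four capacities are $K$. Set

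$$\mathbf b(v')=-Ke_1,\qquad \mathbf b(v'')=-K(\mathbf 1-e_1).$$

Lower $\mathbf b(v)$ by $K\mathbf 1$ and raise $\mathbf b(o)$ by $2K\mathbf 1$. Each new vertex demands $K$ units in some scenario, so both fixed arcs must have load $K$. The two free arcs then deliver $K(\mathbf 1-e_1)+Ke_1=K\mathbf 1$ to $v$. Feasibility is therefore unchanged. Now $o$ is the unique source, and $B\le(4\nu+1)K$.

It remains to check that the digraph is SP. It is two-terminal, and every vertex other than $o$ and $q$ has exactly one outgoing arc. For $v\ne o$, let $G_v$ be the union of all $(o,v)$-paths. It consists of the arcs $(o,v)$ and, for each in-neighbor $w\ne o$, the digraph $G_w$ followed by $(w,v)$. By the outdegree condition, these pieces share only $o$ and $v$. Induction along a topological order shows that every $G_v$, including the whole digraph $G_q$, is SP. ∎

With a third coordinate, a term can double a vector.

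**Lemma 8.** *Let $k\ge3$, $M=2^r$ with $r\ge0$, and $v\in\{0,\dots,M\}^k$. We can construct in polynomial time a term for $\{0,v\}$ with $O(r+1)$ atoms, all contained in $[-M,M]^k$.*

*Proof.* Let $D$ be the diagonal with bounds $-M$ and $M$. Within $[-M\mathbf 1,M\mathbf 1]$, let $Q_i$ be the box on which coordinate $i$ vanishes, and $R_i$ the box on which all other coordinates vanish. Put

$$D'=(D+R_3)\cap Q_3=\{t(\mathbf 1-e_3):t\in\mathbb Z,\ |t|\le M\}.$$

Given a term $Y=\{0,t\mathbf 1\}$ with $1\le t\le M/2$, form

$$
\begin{aligned}
Y_1&=(Y+R_2)\cap Q_2&&=\{0,\ t(\mathbf 1-e_2)\},\\
Y_2&=(Y_1+D')\cap Q_1&&=\{0,\ t(e_3-e_2)\},\\
Y_3&=(Y_2+D)\cap Q_2&&=\{0,\ t(\mathbf 1+e_3-e_2)\},\\
Y_4&=(Y_3+Q_3)\cap D&&=\{0,\ 2t\mathbf 1\}.
\end{aligned}
$$

This uses $Y$ once and adds ten atoms. Starting from the diagonal $\{0,\mathbf 1\}$, we reach $\{0,M\mathbf 1\}$ after $r$ rounds. Finally,

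$$\big(\{0,M\mathbf 1\}+[v-M\mathbf 1,0]\big)\cap[0,v]=\big([v-M\mathbf 1,0]\cup[v,M\mathbf 1]\big)\cap[0,v]=\{0,v\}.\qquad∎$$

We combine the two lemmas as follows.

**Corollary 3.** *Let $k\ge3$, let $M$ be a power of two, and let $v_1,\dots,v_n\in\{0,\dots,M\}^k$ and $z\in\{0,\dots,nM\}^k$. In polynomial time, we can construct an SP instance with a unique source that is feasible if and only if some of the $v_i$ sum to $z$. Its capacities and total supply are $O(n^3M(1+\log M)^2)$.*

*Proof.* Apply Lemma 7, with the bound $nM$, to $(\{0,v_1\}+\dots+\{0,v_n\})\cap[0,nM\mathbf 1]$. ∎

**Theorem 3.** *On SP digraphs with a unique source, the feasibility problem is NP-complete for every fixed $k\ge3$. If $k$ is part of the input, it is strongly NP-complete, even with unit capacities.*

*Proof.* For fixed $k$, reduce from Subset Sum. Use Corollary 3 with $v_i=s_ie_1$, $z=Te_1$ and the least power of two $M\ge T$.

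For variable $k$, reduce from Exact Cover by 3-Sets. Take $k=p$, $M=1$ and $z=\mathbf 1$, and let $v_i$ be the incidence vector of $S_i$. All numbers are polynomially bounded, so we may split all arcs. ∎

Thus the number of scenarios must be bounded for a pseudo-polynomial algorithm to exist, unless P = NP. To determine the exponent, we use the following result of Abboud et al. (2019): assuming SETH, for every $\varepsilon>0$ there is a $\delta>0$ such that Subset Sum cannot be solved in time $O(T^{1-\varepsilon}2^{\delta n})$.

**Theorem 4.** *Fix $k\ge3$. Feasibility on SP digraphs can be decided in time $(B+1)^k|\mathcal I|^{O(1)}$. Assuming SETH, it cannot be decided in time $(B+1)^{k-\varepsilon}|\mathcal I|^{O(1)}$ for any $\varepsilon>0$, even with a unique source.*

*Proof.* For the upper bound, we accelerate the recursion of Büsing et al. As $G$ is acyclic, each scenario flow decomposes into at most $B$ unit paths. So at most $B$ units leave any vertex, and it suffices to consider vectors in $[0,B\mathbf 1]$.

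For each digraph $H$ in the decomposition, we compute a set $S(H)\subseteq[0,B\mathbf 1]$. It records the possible outflows at the origin of $H$, subject to the constraints on the arcs and inner vertices of $H$. For a single arc, it contains the vectors in this box that the arc permits. For compositions of $H_1$ and $H_2$,

$$S(H)=\begin{cases}(S(H_1)+S(H_2))\cap[0,B\mathbf 1]&\text{(parallel)},\\ S(H_1)\cap(S(H_2)-\beta)&\text{(series)},\end{cases}$$

where $\beta$ is the total balance of the vertices of $H_1$ other than its origin. The instance is feasible exactly if $\mathbf b(o)\in S(G)$. If vectors are read as numbers in base $2B+1$, a Minkowski sum becomes one product of polynomials of degree less than $(2B+1)^k$. The fast Fourier transform gives the stated runtime.

For the lower bound, assume $\varepsilon<1$ and take a Subset Sum instance. Let $M$ be the least power of two with $M^k>T$, so that $M\le2T^{1/k}$. Let $v_i$ be the vector of the $k$ digits of $s_i$ in base $M$. A set of items sums to $T$ exactly if the sum of its digit vectors lies in

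$$\Big\{z\in\{0,\dots,nM\}^k:\ \sum_{j=1}^k z_jM^{j-1}=T\Big\}.$$

In this set, $z_1,\dots,z_{j-1}$ determine $z_j$ modulo $M$. It therefore has at most $(n+1)^k$ members, which can be enumerated in polynomial time.

Apply Corollary 3 and the supposed algorithm to each member. This solves Subset Sum in time $T^{1-\varepsilon/k}(n+\log T)^{O(1)}$. That is $O(T^{1-\varepsilon/(2k)}2^{\delta n})$ for every $\delta>0$, which contradicts SETH. ∎

### 5.2. Special Case of Two Scenarios

Throughout this section, $k=2$ and $G$ is any digraph of treewidth at most two. Both of our algorithms solve linear programs and then use Lemma 4 to search near the solutions.

We begin with a proximity bound that does not involve capacities or balances. Put $\Gamma=\max\{1,\sum_a c(a)\}$.

**Lemma 9.** *If $\mathbf x$ minimizes $c$ over $P$, then some optimal robust flow $\mathbf y$ satisfies $\|\mathbf y-\mathbf x\|_\infty\le14m\Gamma$.*

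*Proof.* Robust flows exist by Theorem 1. Choose an optimal one, $\mathbf y$, with $\|\mathbf y-\mathbf x\|_1$ minimal. Write $\Delta(\mathbf f)=c(f^1)-c(f^2)$, so that

$$c(\mathbf f)=c(f^2)+\max\{\Delta(\mathbf f),0\}.$$

By exchanging the scenarios, we may assume $\eta=\Delta(\mathbf y-\mathbf x)\ge0$. Take the decomposition of Lemma 3, and form a list with $\lfloor\alpha_i\rfloor$ copies of each $\mathbf g_i$. Let $L$ be its length.

We claim that no nonempty sublist has a sum $\mathbf h$ with $0\le\Delta(\mathbf h)\le\eta$. Otherwise, convexity of $t\mapsto\max\{t,0\}$ gives

$$c(\mathbf x+\mathbf h)+c(\mathbf y-\mathbf h)\le c(\mathbf x)+c(\mathbf y).$$

As $\mathbf x+\mathbf h\in P$, it follows that $c(\mathbf y-\mathbf h)\le c(\mathbf y)$. But $\mathbf y-\mathbf h$ is a robust flow that is closer to $\mathbf x$, a contradiction.

In particular, the $\Delta$-values of the list members are nonzero integers. Their absolute values are at most $2\Gamma$, and their sum $\sigma$ satisfies $|\sigma-\eta|\le4m\Gamma$. If some value is positive, the claim gives $\eta<2\Gamma$. If none is positive, then $-4m\Gamma\le\sigma\le0$. In both cases $|\sigma|\le6m\Gamma$.

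Order the list by taking a negative value when the current partial sum is positive, and a positive value otherwise. The partial sums stay in $[-2\Gamma,2\Gamma]$ until the required sign is unavailable. The remaining values then have a common sign and lead monotonically to $\sigma$.

All $L+1$ partial sums are thus integers in $[-6m\Gamma,6m\Gamma]$, and they are distinct by the claim. Hence $L\le12m\Gamma$, and $\|\mathbf y-\mathbf x\|_\infty\le\sum_i\alpha_i\le L+2m\le14m\Gamma$. ∎

**Theorem 5.** *For two scenarios and treewidth at most two, feasibility can be decided in polynomial time. An optimal robust flow can be computed in time polynomial in $|\mathcal I|$ and $\max_a c(a)$.*

*Proof.* By Theorem 1, the instance is feasible exactly if $P\ne\emptyset$. Linear programming decides this and finds a minimizer $\mathbf x$ of $c$ over $P$. Let $L_a$ contain the integer vectors within $\ell_\infty$-distance $14m\Gamma$ of $\mathbf x(a)$, and put $\omega_a(p)=c(a)p$. Apply Lemma 4 with $W=28m\Gamma^2$. By Lemma 9, the cheapest flow found is optimal. ∎

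The dependence on the costs cannot be made polylogarithmic unless P = NP, by Theorem 3 of Büsing et al. We therefore turn to approximation. Rounding the unit costs is not enough, because a cheap arc may carry exponentially much flow. Instead, we search near polynomially many points that trade the cost of one scenario against that of the other.

**Algorithm 1**

*Input:* An instance $\mathcal I$ and positive integers $Z$ and $N$.

*Output:* A robust flow, or failure.

*Method:*

1. Put $\delta=mZ/N$. For each arc with $c(a)>0$, replace $u(a)$ by $\min\{u(a),\lfloor Z/c(a)\rfloor\}$. From now on, $P$ refers to these capacities. Report failure if $P=\emptyset$.
2. For $j=-N,\dots,N$, compute a point $\mathbf x_j\in P$ that minimizes
$$\Phi_j(\mathbf x)=\max\{c(x^1),\ c(x^2)+j\delta\}.$$
Define $\mathbf x_t$ for real $t\in[-N,N]$ by linear interpolation between consecutive integers.
3. For each multiple $t$ of $1/N$ in $[-N,N]$, apply Lemma 4. Let $L_a$ contain the vectors of $\{0,\dots,u(a)\}^2$ within $\ell_\infty$-distance $2mN+1$ of $\mathbf x_t(a)$. Put $\omega_a(p)=\lceil Nc(a)p/Z\rceil$, taken coordinatewise.
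4. Return the cheapest flow found, or report failure if there is none.

**Lemma 10.** *Algorithm 1 runs in time polynomial in $|\mathcal I|$, $\log Z$ and $N$. If $\mathrm{OPT}\le Z$, it returns a robust flow of cost at most $\mathrm{OPT}+4\delta$.*

*Proof.* The algorithm solves $O(N)$ linear programs and applies Lemma 4 at most $2N^2+1$ times. All weights lie in $\{0,\dots,N\}^2$, so $W=4mN+2$ suffices. This proves the runtime.

Suppose that $\mathrm{OPT}\le Z$, and let $\mathbf y$ be an optimal robust flow. It respects the reduced capacities. Moreover,

$$0\le c(x^\lambda)\le mZ=N\delta\qquad\text{for all }\mathbf x\in P,\ \lambda\in[2].\tag{1}$$

For each $j<N$, we have $\Phi_j(\mathbf x_{j+1})\le\Phi_{j+1}(\mathbf x_{j+1})\le\Phi_{j+1}(\mathbf x_j)\le\Phi_j(\mathbf x_j)+\delta$. Convexity of $\Phi_j$ yields

$$\Phi_j(\mathbf x_t)\le\min_P\Phi_j+\delta\qquad\text{for }t\in[j,j+1].\tag{2}$$

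*Moving $\mathbf y$ towards $\mathbf x_t$.* Call an arc *expensive* if $c(a)>Z/N$, and *cheap* otherwise. Expensive arcs have capacity less than $N$. The unit costs of the cheap arcs sum to at most $\delta$.

For each integer $j$, decompose $\mathbf y-\mathbf x_j$ by Lemma 3. Let $\mathbf h_j$ be the sum of those terms $\alpha_i\mathbf g_i$ that vanish on all expensive arcs. Every other term has $\alpha_i\le N$, by the sign condition and the capacity of an expensive arc. Define $\mathbf h_t$ by linear interpolation. Then $\mathbf h_t$ vanishes on expensive arcs, and convexity gives, for all $t\in[-N,N]$,

$$\mathbf x_t+\mathbf h_t\in P,\qquad \mathbf y-\mathbf h_t\in P,\qquad \|\mathbf y-\mathbf h_t-\mathbf x_t\|_\infty\le2mN.\tag{3}$$

*Choosing $t$.* Consider the closed sets

$$J_\lambda=\{t\in[-N,N]:c(h_t^\lambda)\ge-\delta\},\qquad\lambda\in[2].$$

They cover $[-N,N]$. Indeed, a point $t\in[j,j+1]$ outside both would satisfy $\Phi_j(\mathbf x_t+\mathbf h_t)<\Phi_j(\mathbf x_t)-\delta$, contrary to (2) and (3).

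By (1), $\mathbf x_{-N}$ minimizes $c(x^1)$ over $P$, and $\mathbf x_N$ minimizes $c(x^2)$. With (3), this gives $-N\in J_1$ and $N\in J_2$. Since an interval is connected, there is a point $t^*\in J_1\cap J_2$. It satisfies $c(\mathbf y-\mathbf h_{t^*})\le\mathrm{OPT}+\delta$.

Each function $t\mapsto c(y^\lambda-h_t^\lambda)$ is affine between consecutive integers. By (1) and (3), its slope has absolute value at most $N\delta$. Hence a multiple $t$ of $1/N$ nearest to $t^*$ satisfies $c(\mathbf y-\mathbf h_t)\le\mathrm{OPT}+2\delta$.

*Rounding.* Apply Theorem 1 to $\mathbf y-\mathbf h_t$, and let $\bar{\mathbf f}$ be any outcome. It is a robust flow. Nothing changes on expensive arcs, where the values are already integral. All other entries change by less than one. Thus $c(\bar{\mathbf f})\le\mathrm{OPT}+3\delta$, and by (3), $\bar{\mathbf f}$ respects the lists for $t$.

Step 3 therefore finds a robust flow $\mathbf f$ with the same total weight $(\Omega^1,\Omega^2)$ as $\bar{\mathbf f}$. In both scenarios,

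$$c(f^\lambda)\le\frac ZN\,\Omega^\lambda\le c(\bar f^\lambda)+\frac{mZ}{N}\le\mathrm{OPT}+4\delta.\qquad∎$$

**Theorem 6.** *For two scenarios and treewidth at most two, the RobMCF≡ problem has an FPTAS. That is, for a feasible instance and $0<\varepsilon\le1$, a robust flow of cost at most $(1+\varepsilon)\mathrm{OPT}$ can be computed in time polynomial in $|\mathcal I|$ and $1/\varepsilon$.*

*Proof.* Put $N=\lceil8m/\varepsilon\rceil$, so that $4\delta\le\varepsilon Z/2$. Run Algorithm 1 for $Z=1,2,4,\dots$, up to the first value that is at least $\sum_a c(a)u(a)$. Return the cheapest flow found.

If $\mathrm{OPT}\ge1$, some run has $\mathrm{OPT}\le Z<2\,\mathrm{OPT}$, and Lemma 10 gives the guarantee. If $\mathrm{OPT}=0$, the run with $Z=1$ returns a flow of cost at most $1/2$, and hence of cost zero. ∎

Theorems 5 and 6 extend to any number of scenarios if there is a unique source and a unique sink. In that case, consistent flows for the smallest and the largest demand extend in polynomial time to a robust flow of the same cost (Büsing et al., 2020, Lemma 2).

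We can now state the dichotomy.

**Corollary 4.** *Fix the number of scenarios $k\ge2$ and a treewidth bound $\tau\ge2$. If $k=\tau=2$, feasibility is decidable in polynomial time and the RobMCF≡ problem has an FPTAS. Otherwise, feasibility is NP-complete, and unless P = NP, no polynomial algorithm achieves any finite approximation ratio, even on instances known to be feasible.*

*Proof.* By Theorems 2, 3, 5 and 6, only the last assertion remains. Give all arcs of the hard instances cost zero, and add free arcs of capacity $B$ and cost one as follows. In the instances of Theorem 2(2), add the arc $(o,q)$. The treewidth stays at most three by Lemma 5. In the instances of Theorem 3, add an arc from $o$ to every other vertex. The digraph stays SP by the last paragraph of the proof of Lemma 7.

The new instance is feasible, and its optimum is zero exactly if the old instance was feasible. ∎

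## 6. Conclusion

We determined where the RobMCF≡ problem becomes intractable in terms of treewidth and the number of scenarios. With two scenarios and treewidth two, its polytope is integral, only large costs make it hard, and it has an FPTAS. A third scenario or treewidth three makes even feasibility NP-complete. The strong NP-completeness known for acyclic digraphs holds already on planar acyclic digraphs with two scenarios, and on SP digraphs with many scenarios.

Our reductions use capacities, so the corresponding thresholds for the uncapacitated problem are not settled here. We also leave open the optimal dependence on the costs for a fixed number $k\ge3$ of scenarios.
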